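# Digital Damping of Negative Imaginary Systems: A Sharp Square-Root Law for the Advantage of Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much faster nonlinear digital controllers can damp a linear negative imaginary (NI) plant than linear ones. All controllers obey the same NI inequality and gain bound, with a fixed margin in the DC gain condition. Performance is the worst-case accumulated energy of a noise-free transient. For every minimal sampled NI plant with $n$ states, at most $n$ inputs and no free body motion, we construct a linear time-invariant controller that is within a factor $O(\sqrt n)$ of every nonlinear one. This order is sharp. On certain undamped, rapidly sampled structures, a two-state hybrid controller beats every linear controller, of any order and possibly time-varying, by a factor proportional to $\sqrt n$. We also characterize the best nonlinear performance by an open-loop steering problem, up to a constant factor and $n$ samples. For an undamped, rapidly sampled beam model of order $n$, the damping time is $\Omega(n^2)$ with a bimodal or trimodal hybrid integrator–gain system (HIGS), $\Theta(\sqrt n)$ with the best linear controller, and $O(\log n)$ with the two-state controller. For the corresponding string model, nonlinear control gains at most a constant factor.

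## I. INTRODUCTION

Flexible structures with collocated force actuators and position sensors are negative imaginary (NI). A strictly NI controller in positive feedback stabilizes them under a DC gain condition, whatever the number and location of their resonances [1]. This guarantee carries over to digital control. Sampling with a zero-order hold (ZOH) gives a ZOH-NI plant, and the matching controllers are the step-advanced negative imaginary (SANI) systems [2].

The hybrid integrator–gain system (HIGS) was proposed to escape the limitations of linear feedback [3], and it has bimodal and trimodal discrete-time versions [4], [5]. Shi, Dadkhah, Petersen and Moheimani [6] showed that parallel combinations of these elements are SANI and stabilize multivariable ZOH-NI plants. They also used them to damp a MEMS force sensor. Their theorems concern stability, and leave open the question that motivates the architecture: within the NI framework, how much damping can nonlinearity gain?

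Earlier comparisons depend strongly on the criterion. Nonlinear controllers do not improve the optimal induced 2-norm of an unconstrained linear loop [7]. They can improve the peak-to-peak gain [8], and a HIGS can avoid overshoot that linear control cannot [9]. In vibration engineering, synchronized switch damping [10] and self-powered control [11], [12] reuse extracted energy to act on the structure. To our knowledge, these works do not bound the advantage over the best linear NI controller for all plants, or find its growth with the plant order.

We show that the largest possible advantage in damping time has order $\sqrt n$. The comparison is between controllers with the same NI inequality and gain bound, on plants that satisfy Assumption 1 below. The main step is the upper bound, which holds for multivariable plants with arbitrary internal damping and at any sampling period. The matching examples are undamped and rapidly sampled. They use a HIGS-like element that reflects its state across the gain line instead of projecting onto it. This is a digital counterpart of the voltage inversion in [10]. The exponent parallels the Kadets–Snobar bound on linear projections [13]. The additional difficulty here is that the linear map must be a causal, time-invariant NI output feedback.

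Section II sets up the problem. Section III characterizes the best nonlinear performance, and Section IV proves the square-root bound. Section V introduces the reflecting controller. Section VI proves sharpness and treats strings and beams. Section VII concludes the article.

*Notation:* $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ is the spectral norm of a matrix or the $\ell^2$ norm of a sequence, and $\|\cdot\|_F$ is the Frobenius norm. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the margin $\gamma$ in Assumption 1. We write $a\asymp b$ if $a\lesssim b\lesssim a$. We set $\operatorname{sgn}0=1$.

## II. PRELIMINARIES

### A. Plants and controllers

Consider the plant
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\tag{1}$$
where $x_k\in\mathbb R^n$ and $u_k,y_k\in\mathbb R^p$, with transfer matrix $G(z)$.

**Definition 1 (ZOH-NI [2]).** The plant (1) is ZOH-NI with the positive definite storage function $V$ if $V(x_{k+1})-V(x_k)\le u_k^\top(y_{k+1}-y_k)$ for all $x_k$ and $u_k$.

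**Lemma 1 [2].** Let $\det(I-A)\ne0$ and $P=P^\top>0$. Then (1) is ZOH-NI with $V(x)=\frac12x^\top Px$ if and only if $A^\top PA\le P$ and $C=B^\top(I-A)^{-\top}P$.

The following assumption is in force throughout. The storage function $V$ and the gain matrix $K=\operatorname{diag}\{\kappa_1,\dots,\kappa_p\}>0$ are fixed.

**Assumption 1.** The plant (1) is minimal, $p\le n$ and $\det(I-A)\neq0$. It is ZOH-NI with $V(x)=\frac12x^\top Px$, and $G(1)\le\gamma K^{-1}$ for some $\gamma<1$.

A controller with input $y_k$, state $\widetilde x_k$ and output $u_k=\widehat h(\widetilde x_{k+1})$ is SANI [2] if it has a positive definite storage function satisfying
$$\widetilde V(\widetilde x_{k+1})-\widetilde V(\widetilde x_k)\le y_k^\top(u_k-u_{k-1}).$$
We allow discontinuous state updates. The controller has *gain bound* $K$ if $\widetilde V\ge\frac12\widehat h^\top K^{-1}\widehat h$. For a linear controller with quadratic storage and no eigenvalue at 1, Lemma 1 shows that this means a DC gain of at most $K$. Every SANI controller with gain bound $K$, started from rest, belongs to the following class.

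**Definition 2 (Admissible controller).** A deterministic causal map $y\mapsto u$ is admissible if, with $u_{-1}=0$,
$$\sum_{j=0}^k y_j^\top(u_j-u_{j-1})\ge\tfrac12u_k^\top K^{-1}u_k$$
for every input sequence and every $k\ge0$.

For example, a scalar HIGS with parameters $\omega_h\ge0$ and $\kappa_h>0$ forms the candidate $u_{k-1}+\omega_hy_k$. It outputs this value if it lies between $0$ and $\kappa_hy_k$. Otherwise the bimodal HIGS outputs $\kappa_hy_k$, and the trimodal HIGS outputs the nearer of the two endpoints. Both are SANI with gain bound $\kappa_h$ [6]. In every mode,
$$u_k\ \text{ lies between }\ u_{k-1}\ \text{ and }\ \kappa_hy_k.\tag{2}$$

**Definition 3 (Damping time).** The damping time of a controller in feedback with (1) is
$$T=\sup_{x_0\ne0}\frac1{V(x_0)}\sum_{k=0}^\infty V(x_k).$$
Its infimum over all admissible controllers is $T_{\rm nl}$. Its infimum over all linear, possibly time-varying, admissible controllers is $T_{\rm lin}$. In both cases the controller may depend on the plant.

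### B. Energy coordinates

Replace $x,u,y$ by $P^{1/2}x$, $K^{-1/2}u$, $K^{1/2}y$. In all proofs we may then take $P=I$ and $K=I$. By Lemma 1,
$$\|A\|\le1,\qquad B=(I-A)C^\top,\qquad CC^\top=G(1)\le\gamma I.$$
Let $m=n+p$ and $\Theta=(I-CC^\top)^{1/2}$, and define
$$\xi_k=\begin{bmatrix}x_k-C^\top u_{k-1}\\ \Theta u_{k-1}\end{bmatrix},\quad \mathcal A=\begin{bmatrix}A&0\\0&I\end{bmatrix},\quad E=\begin{bmatrix}-C^\top\\ \Theta\end{bmatrix},\quad D=(I-\mathcal A^\top\mathcal A)^{1/2}.$$
The map $(x_k,u_{k-1})\mapsto\xi_k\in\mathbb R^m$ is invertible, and $\frac12|\xi_k|^2$ is the Lyapunov function of [6]. We also use the input increment, two scattering variables and a loss signal:
$$\delta_k=u_k-u_{k-1},\quad w_k=u_{k-1}-y_k,\quad v_k=u_k-y_k,\quad \ell_k=D(\xi_k+E\delta_k).$$

**Lemma 2.** Along every plant trajectory,
$$\xi_{k+1}=\mathcal A(\xi_k+E\delta_k),\qquad w_k=E^\top\xi_k,\qquad v_k=w_k+\delta_k,\tag{3}$$
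$$|\xi_{k+1}|^2+|\ell_k|^2=|\xi_k|^2+|v_k|^2-|w_k|^2,\tag{4}$$
$$|x_{k+1}|^2+|\ell_k|^2=|x_k|^2+2u_k^\top(y_{k+1}-y_k),\tag{5}$$
$$(1-\gamma)\max\{|x_k|^2,|u_{k-1}|^2\}\le|\xi_k|^2\le2|x_k|^2+2|u_{k-1}|^2.\tag{6}$$
A controller is admissible if and only if, for all inputs and all $k$,
$$\sum_{j=0}^k|v_j|^2\le\sum_{j=0}^k|w_j|^2.\tag{7}$$

*Proof.* We have $x_{k+1}-C^\top u_k=A(x_k-C^\top u_k)$, which gives (3) and, on taking norms, (5). Since $E^\top E=I$, both sides of (4) equal $|\xi_k+E\delta_k|^2$. The bounds (6) follow from $\Theta^2\ge(1-\gamma)I$ and
$$|\xi_k|^2=|x_k|^2-2y_k^\top u_{k-1}+|u_{k-1}|^2=|x_k|^2-|y_k|^2+|w_k|^2.$$
Finally, $|v_k|^2-|w_k|^2=|u_k|^2-|u_{k-1}|^2-2y_k^\top\delta_k$. Summing this identity proves the last claim. $\square$

In particular, every admissible loop satisfies $|\xi_k|\le|\xi_0|=|x_0|$, and hence
$$\max\{|x_k|^2,|u_k|^2\}\le|x_0|^2/(1-\gamma).\tag{8}$$

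## III. NONLINEAR NI CONTROL

In this section, we compare $T_{\rm nl}$ with an open-loop problem in which the initial state is known and the actuator may supply net energy to the plant.

### A. The steering time

**Definition 4.** The steering time $N_*$ is the least $N$ such that every $x_0$ has an input sequence with $V(x_N)\le V(x_0)/4$ and
$$\max\Big\{\tfrac12u_k^\top K^{-1}u_k,\ \sum_{j=0}^ku_j^\top(y_{j+1}-y_j)\Big\}\le\frac{V(x_0)}{1-\gamma},\qquad 0\le k<N.$$

These constraints bound the force and the net work, and they are convex by (5). Theorem 3 below shows independently that $T_{\rm nl}<\infty$, so $N_*$ is finite by the next lemma.

**Lemma 3.** $N_*\le4T_{\rm nl}$.

*Proof.* Take an admissible controller with damping time $T<\infty$. Its output satisfies the force bound by (8). By (4), (5) and (7), twice the work up to step $k$ is at most $|x_{k+1}|^2-|\xi_{k+1}|^2$. The work bound therefore also follows from (8).

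The first index with $V(x_k)\le V(x_0)/4$ is at most $4T$. From that index onward, set $u=0$. This does no work and does not increase $V$. $\square$

**Lemma 4.** There are an integer $N\lesssim N_*$ and a constant $1\le R\lesssim1$ such that every $\xi_0\in\mathbb R^m$ has increments $\delta_0,\dots,\delta_{N-1}$ with
$$|\xi_N|\le\tfrac14|\xi_0|,\qquad |\xi_k|^2+\sum_{j<k}|\ell_j|^2\le R^2|\xi_0|^2\quad(k\le N).\tag{9}$$

*Proof.* Let $q$ be the least integer with $2^{-q}\le\sqrt{1-\gamma}/4$. Apply Definition 4 $q$ times in succession, then apply $u=0$ for one step. With $N=qN_*+1$, (6) gives
$$|\xi_N|=|x_N|\le2^{-q}|x_0|\le|\xi_0|/4.$$
The accumulated work never exceeds $\frac43V(x_0)/(1-\gamma)$. The second inequality in (9) now follows from (5), (6) and the force bound. $\square$

### B. Steering with an admissible controller

The input in Lemma 4 may spend energy before it has extracted any. The next proof removes this deficit at the cost of a constant factor.

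**Theorem 1.** Under Assumption 1, there is a constant $c_\gamma$, depending only on $\gamma$, such that
$$N_*/4\le T_{\rm nl}\le n+c_\gamma N_*.$$

*Proof.* The lower bound is Lemma 3. For the upper bound, take $N$ and $R$ from Lemma 4 and fix $\xi_0$ with $|\xi_0|=1$.

*Step 1 (safe sequences).* For $\delta=(\delta_0,\dots,\delta_{N-1})$, write
$$(\xi_N,\ell_0,\dots,\ell_{N-1})=z_0+\mathcal T\delta,\qquad g(\delta)=-z_0^\top\mathcal T\delta,$$
where $z_0$ is the free response and $\mathcal T$ is linear. Let $\delta^k$ be $\delta$ with its entries of index at least $k$ set to zero. Since $v_j=w_j$ whenever $\delta_j=0$, (4) gives $|z_0|=1$ and
$$\sum_{j<k}\big(|w_j|^2-|v_j|^2\big)=1-|z_0+\mathcal T\delta^k|^2=2g(\delta^k)-|\mathcal T\delta^k|^2.\tag{10}$$
Put $\bar w_j=E^\top\mathcal A^j\xi_0$. If $\delta$ is supported at the single index $j$, then (10) gives $g(\delta)=-\bar w_j^\top\delta_j$ and $|\mathcal T\delta|=|\delta_j|$.

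Call $\delta$ *safe* if $|\mathcal T\delta^k|^2\le g(\delta^k)$ for all $k\le N$. Safe sequences satisfy (7) up to time $N-1$. They form a compact set, because safety implies $|\mathcal T\delta^k|\le1$ and hence $|\delta_j|\le2$. Let $a_k^2$ be the maximum of $g$ over safe sequences supported in $[0,k)$. Then $0=a_0\le a_1\le\dots\le a_N$. The single increment $\delta_j=-\bar w_j$ is safe, so $a_{j+1}\ge|\bar w_j|$.

*Step 2 (comparison with the steering input).* Let $\eta$ be the sequence of increments from Lemma 4. Put $g_k=g(\eta^k)$ and $R_1=R+1$. By (9), $|\mathcal T\eta^k|\le R_1$ for all $k$. Thus $|\eta_j|\le2R_1$ and
$$g_{j+1}-g_j\le2R_1a_{j+1}.\tag{11}$$

For $j\le k$, choose $i\in[j,k]$ that minimizes $g_i$. Let $\delta$ attain $a_j^2$, and set
$$\delta'=\tfrac12\delta+\frac{a_j}{10R_1}(\eta^k-\eta^i).$$
Up to index $i$, the truncations of $\delta'$ are those of $\delta/2$, which is safe. For every later truncation, the image under $\mathcal T$ has norm at most $0.7a_j$, and the value of $g$ is at least $a_j^2/2$. Hence $\delta'$ is safe, and
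$$a_j(g_k-g_j)\le10R_1a_k^2.\tag{12}$$

We show by induction that $g_k\le44R_1a_k$. If $a_k=0$, this follows from (11). Otherwise, let $j\ge1$ be the least index with $a_j\ge a_k/2$. By (11), (12) and the induction hypothesis,
$$g_k\le g_{j-1}+2R_1a_j+10R_1a_k^2/a_j\le(22+2+20)R_1a_k.$$

*Step 3 (contraction).* Write $z_0=(\mathcal A^N\xi_0,\bar\ell)$. If $|\bar\ell|\ge1/(4R)$, the safe sequence $\delta=0$ gives $|\xi_N|^2\le1-(4R)^{-2}$. Otherwise, (9) gives
$$1-g_N=z_0^\top(z_0+\mathcal T\eta)\le\tfrac14+\tfrac14,$$
so $a_N\ge1/(88R_1)$. By (10), the maximizing safe sequence gives $|\xi_N|^2\le1-a_N^2$. After scaling, every $\xi_0$ therefore has an $N$-step plan that obeys (7) and multiplies $|\xi|^2$ by at most $1-(88R_1)^{-2}$.

*Step 4 (the controller).* Apply $u=0$ for $n$ steps, and recover the state with a left inverse of the observability matrix. Then execute the plans of Step 3 in succession. If a planned output would violate (7), use $v_k=0$ from that step onward. This energy monitor, in the spirit of [14], makes the controller admissible for all inputs. It never intervenes in the loop with (1).

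The first $n$ steps contribute at most $n$ to the damping time. By (6) and Step 3, the remaining steps contribute $\lesssim N$. $\square$

## IV. LINEAR NI CONTROL

In this section, we construct the linear controller. Its starting point is a linear-quadratic (LQ) bound for (3): for some $N\ge1$ and $c_1\ge1$,
$$\inf_\delta\sum_{k=0}^\infty\Big(\frac{|\xi_k|^2+|\delta_k|^2}{N}+|\ell_k|^2\Big)\le c_1|\xi_0|^2\qquad\text{for all }\xi_0\in\mathbb R^m.\tag{13}$$
Throughout this section,
$$\varepsilon=\frac1{4c_1N\sqrt m},\qquad\rho=1-\varepsilon.$$

### A. State feedback with a well-conditioned Lyapunov function

The LQ-optimal loop may have large transient peaks, which (8) forbids. We remove them by passing only a fraction $\varepsilon$ of the state to the LQ regulator at each step.

**Lemma 5.** Suppose that (13) holds. Then there are matrices $F$ and $\Pi$ with $2I\le\Pi\le c_2I$, where $c_2$ depends only on $c_1$, such that $\Phi=\mathcal A(I+EF)$ satisfies
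$$\Phi^\top\Pi\Phi+(I+EF)^\top D^2(I+EF)+\varepsilon I\le\Pi.\tag{14}$$

*Proof.* *Step 1 (the LQ loop).* The stage cost in (13) is positive definite. By standard LQ theory, the infimum equals $\xi_0^\top\Pi_0\xi_0$ and is attained by a stabilizing feedback $\delta=F_0\xi$. Put
$$\Psi=\mathcal A(I+EF_0),\quad L=D(I+EF_0),\quad Q=(I+F_0^\top F_0)/N+L^\top L.$$
Then $\Pi_0=Q+\Psi^\top\Pi_0\Psi$ and $\Pi_0\le c_1I\le c_1NQ$.

For a complex matrix $X$, let $t_k=\|\Pi_0^{1/2}\Psi^kX\|_F$ and $s_k=\|Q^{1/2}\Psi^kX\|_F$. We have
$$s_k^2=t_k^2-t_{k+1}^2\le2t_k(t_k-t_{k+1}),\qquad t_k\le\sqrt{c_1N}\,s_k.$$
Hence $s_k\le2\sqrt{c_1N}(t_k-t_{k+1})$, and $\sum_ks_k\le2c_1\sqrt N\|X\|_F$. Taking $X=I$, and then taking $X$ to be a vector, gives
$$\sum_{k\ge0}\|\Psi^k\|\le2c_1N\sqrt m=\frac1{2\varepsilon},\qquad \sup_{|z|=1}\|Q^{1/2}(zI-\Psi)^{-1}\|\le2c_1\sqrt N.\tag{15}$$
The first of these bounds is the only place where the dimension enters.

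*Step 2 (an auxiliary system).* Let $\Gamma=(I-\rho^2\mathcal A\mathcal A^\top)^{1/2}$. For an input $\nu=(\nu_k)_{k<0}\in\ell^2$, consider the square-summable solution of
$$\alpha_{k+1}=\rho\mathcal A\alpha_k+\Gamma\nu_k,\qquad \beta_{k+1}=\Psi\beta_k+\varepsilon\mathcal A\alpha_k,\qquad k<0.$$
Since $\sum_{j\ge0}(\rho\mathcal A)^j\Gamma^2(\rho\mathcal A^\top)^j=I$, the adjoint of the map $\nu\mapsto\alpha_0$ is an isometry. For the same reason, $|\alpha_k|\le\|\nu\|$ for all $k\le0$. By (15), $|\beta_0|\le\|\nu\|/2$.

The map $\nu\mapsto\alpha_0+\beta_0$ therefore has norm at most $3/2$, and its adjoint is bounded below by $1/2$. In particular, every $\xi$ has a preimage with $\|\nu\|\le2|\xi|$.

Let $\Gamma'=(I-\rho^2\mathcal A^\top\mathcal A)^{1/2}$. The matrix
$$\begin{bmatrix}\rho\mathcal A&\Gamma\\ \Gamma'&-\rho\mathcal A^\top\end{bmatrix}$$
is orthogonal. Apply it to $(\alpha_k,\nu_k)$ and sum the squared norms over $k<0$. This gives $\|\Gamma'\alpha-\rho\mathcal A^\top\nu\|\le\|\nu\|$, so $\|\Gamma'\alpha\|\le2\|\nu\|$. Since $\Gamma'^2\ge D^2$ and $\Gamma'^2\ge\varepsilon I$, and by (15),
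$$\|D\alpha\|\le2\|\nu\|,\qquad\sqrt\varepsilon\,\|\alpha\|\le2\|\nu\|,\qquad \|Q^{1/2}\beta\|\le2c_1\sqrt N\,\varepsilon\|\alpha\|\le2c_1\|\nu\|.$$
Also $Q\ge\varepsilon I+L^\top L$. With $c_3=16+8c_1^2$, it follows that
$$\mathcal J(\nu):=\sum_{k<0}\big(\varepsilon|\alpha_k+\beta_k|^2+|D\alpha_k+L\beta_k|^2\big)\le c_3\|\nu\|^2.$$

*Step 3 (the Lyapunov function).* Define
$$\xi^\top\Pi\xi=\min\big\{(c_3+5)\|\nu\|^2-\mathcal J(\nu)\ :\ \alpha_0+\beta_0=\xi\big\}.$$
The objective is a bounded quadratic form that is at least $5\|\nu\|^2$. The minimizer therefore exists and is linear in $\xi$, and the minimum is a quadratic form. Step 2 gives $\frac{20}9I\le\Pi\le4(c_3+5)I$.

Set $F\xi=F_0\beta_0$, where $\beta_0$ is generated by the minimizer for $\xi$. Extend this minimizer by $\nu_0=0$. Then
$$\alpha_1+\beta_1=\mathcal A(\xi+EF\xi)=\Phi\xi,\qquad D\alpha_0+L\beta_0=D(I+EF)\xi.$$
After a shift by one step, the extended input is a competitor for $\Phi\xi$. Its cost is $\xi^\top\Pi\xi-\varepsilon|\xi|^2-|D(I+EF)\xi|^2$. This proves (14). $\square$

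### B. Construction of an SANI output feedback

The next proof reads a contraction off a norm inequality, as in Douglas's factorization lemma [15].

**Lemma 6.** Suppose that (13) holds. Then there is a linear time-invariant (LTI) SANI controller of order $n+2p$, with gain bound $K$, whose closed-loop matrix $\mathcal M$ in energy coordinates satisfies $\|\mathcal M^k\|\le2e^{-c\varepsilon k}$. Here $c>0$ depends only on $c_1$.

*Proof.* Take $F$, $\Pi$ and $\Phi$ from Lemma 5, and let $Z=(\Pi-I)^{1/2}$. Subtracting (4), with $\delta=F\xi$, from (14) gives
$$|Z\Phi\xi|^2+|(E^\top+F)\xi|^2\le|Z\xi|^2+|E^\top\xi|^2.$$
Thus the rule
$$S\begin{bmatrix}Z\xi\\E^\top\xi\end{bmatrix}=\begin{bmatrix}Z\Phi\xi\\(E^\top+F)\xi\end{bmatrix}$$
defines a contraction on a subspace of $\mathbb R^{m+p}$. Extend it by zero on the orthogonal complement. The controller is
$$\begin{bmatrix}\chi_{k+1}\\v_k\end{bmatrix}=S\begin{bmatrix}\rho\chi_k\\u_{k-1}-y_k\end{bmatrix},\qquad u_k=y_k+v_k.\tag{16}$$
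It satisfies $|\chi_{k+1}|^2+|v_k|^2\le|\chi_k|^2+|w_k|^2$. By the last identity in the proof of Lemma 2, it is SANI with state $(\chi_k,u_{k-1})$ and storage $\frac12(|\chi_k|^2+|u_{k-1}|^2)$. This storage has the required gain bound.

In the state $(\xi,\chi)$, we have $\mathcal M=\mathcal M_0\operatorname{diag}\{I,\rho I\}$, where $\mathcal M_0$ is the closed-loop matrix obtained by omitting $\rho$ from (16). By (4), $\|\mathcal M_0\|\le1$. By the definition of $S$,
$$\mathcal M_0\begin{bmatrix}I\\Z\end{bmatrix}=\begin{bmatrix}I\\Z\end{bmatrix}\Phi.\tag{17}$$

Consider a trajectory $\zeta_k=(\xi'_k,\chi'_k)$ of the transposed system $\zeta_{k+1}=\mathcal M^\top\zeta_k$, with $|\zeta_0|=1$. In the rest of this proof, $O(\cdot)$ depends only on $c_1$. Since $\mathcal M_0^\top\zeta_k=(\xi'_{k+1},\chi'_{k+1}/\rho)$,
$$|\zeta_{k+1}|^2+(\rho^{-2}-1)|\chi'_{k+1}|^2\le|\zeta_k|^2.$$
Hence $\|\chi'\|^2=O(1/\varepsilon)$. By the transpose of (17), the vector $\phi_k=\xi'_k+Z\chi'_k$ satisfies
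$$\phi_{k+1}=\Phi^\top\phi_k-(\varepsilon/\rho)Z\chi'_{k+1}.$$
By (14), $\|\Phi^k\|^2\le c_2(1-\varepsilon/c_2)^k$. Young's convolution inequality then gives $\|\phi\|=O(\varepsilon^{-1/2})+O(\|\chi'\|)$. Therefore $\sum_k|\zeta_k|^2=O(1/\varepsilon)$.

The sequence $|\zeta_k|$ is nonincreasing, so $\|\mathcal M^{k_0}\|\le1/2$ for some $k_0=O(1/\varepsilon)$. Together with $\|\mathcal M\|\le1$, this proves the claim. $\square$

### C. The square-root bound

**Theorem 2.** Under Assumption 1, there is an exponentially stabilizing LTI SANI controller of order $n+2p$, with gain bound $K$, whose damping time is $\lesssim\sqrt n\,N_*$. Consequently,
$$T_{\rm nl}\le T_{\rm lin}\le c_\gamma\sqrt n\;T_{\rm nl},$$
where $c_\gamma$ depends only on $\gamma$.

*Proof.* Along the trajectory in Lemma 4,
$$|\xi_k+E\delta_k|^2=|\xi_{k+1}|^2+|\ell_k|^2\le R^2|\xi_0|^2,$$
so $|\delta_k|\le2R|\xi_0|$. The first $N$ terms of the sum in (13) therefore total at most $6R^2|\xi_0|^2$. Repeating the construction from $\xi_N$ proves (13) with $c_1=7R^2$ and $N\lesssim N_*$.

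By Lemma 6 and (6), the controller (16) has damping time $\lesssim\sqrt m\,N$. The result follows from $m\le2n$ and Lemma 3. $\square$

## V. REFLECTING MULTI-HIGS AND NI CONTROL

In this section, we introduce the controller that attains the factor $\sqrt n$ in Section VI. Fix $\theta\in(0,1)$. Channel $i$ of the *reflecting multi-HIGS* is
$$u_k^{[i]}=\kappa_iy_k^{[i]}-\theta\,\big|u_{k-1}^{[i]}-\kappa_iy_k^{[i]}\big|\operatorname{sgn}\big(y_k^{[i]}-y_{k-1}^{[i]}\big).\tag{18}$$
Its rest state is $u_{-1}=y_{-1}=0$. It has two states per channel and contains no plant model.

Each channel has two modes. One outputs the leaky integrator candidate $\theta u^{[i]}_{k-1}+(1-\theta)\kappa_iy^{[i]}_k$. The other outputs the mirror image of that candidate about $\kappa_iy_k^{[i]}$. Projection onto the gain line would discard the energy associated with the distance from that line, whereas reflection retains it. Unlike the elements in [6], (18) is not sector bounded.

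**Theorem 3.** The controller (18) is SANI with gain bound $K$. For every plant satisfying Assumption 1, the closed loop is globally exponentially stable.

*Proof.* In normalized coordinates, $y_k-y_{k-1}=v_{k-1}-w_k$, so $(u_{k-1},v_{k-1})$ is a state of (18). Also $|v_k|=\theta|w_k|$. The positive definite function
$$\widetilde V=\tfrac12|u_{k-1}|^2+\tfrac12(\theta^{-2}-1)|v_{k-1}|^2$$
therefore has the increment $y_k^\top\delta_k-\frac12(\theta^{-2}-1)|v_{k-1}|^2$. This proves the first claim.

The pair $(\mathcal A,E^\top)$ is observable, because $(A,C)$ is observable, $\Theta$ is invertible and 1 is not an eigenvalue of $A$. Since $|\delta_k|\le2|w_k|$, (3) gives $|\xi_0|^2\le c\sum_{k<m}|w_k|^2$ for some plant-dependent $c\ge1$. By (4), $|\xi_k|$ is nonincreasing and
$$|\xi_m|^2\le\big(1-(1-\theta^2)/c\big)|\xi_0|^2.$$
Iterating this inequality and using $|v_k|\le|\xi_k|$ proves the second claim. $\square$

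## VI. APPLICATION: STRINGS AND BEAMS

### A. A family of undamped structures

Let $\omega_1<\dots<\omega_r$ be positive integers, and consider
$$\ddot q_j+\omega_j^2q_j=\tfrac12u,\qquad y=\tfrac12\sum_{j=1}^rq_j.\tag{19}$$
The state $x=(\omega_jq_j,\dot q_j)_{j\le r}$ has dimension $n=2r$. It satisfies $\dot x=Jx+bu$ and $\dot y=b^\top x$, where $J^\top=-J$, $e^{2\pi J}=I$ and $|b|^2=n/8$.

We sample with period $\tau=2\pi/H$, where $H>2\omega_r$ is an integer. The DC gain is $\frac14\sum_j\omega_j^{-2}<\frac12$. Thus Assumption 1 holds with $V=\frac12|x|^2$, $K=1$ and $\gamma=\frac12$. All constants implied by $\lesssim$ in this section are absolute.

Let $\|\cdot\|_q$ be the $L^q$ norm on $[0,2\pi]$ with respect to $dt/2\pi$. The free output velocity from the state $z$ is $f_z(t)=b^\top e^{Jt}z$. These functions are exactly the real trigonometric polynomials with frequencies $\omega_j$, and $\|f_z\|_2^2=|z|^2/8$. Define
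$$\Lambda=\max_{z\ne0}\frac{\|f_z\|_2}{\|f_z\|_1},\qquad M=\max_i\sum_{j=1}^r\frac1{1+|\omega_i-\omega_j|}.$$
The number $\Lambda\ge1$ is the $\Lambda(2)$ constant of the frequency set, in the sense of Rudin [16]. It measures how strongly a free vibration can concentrate in time. The number $M\in[1,r]$ measures how crowded the frequencies are.

We use three elementary facts. First, variation of constants gives
$$z^\top e^{-Jt}x(t)=z^\top x_0+\int_0^tf_z(\sigma)u(\sigma)\,d\sigma.\tag{20}$$
In particular, $|x(t)-e^{Jt}x_0|\le2.3\|u\|_2$ for $t\le2\pi$.

Second, replacing $u$ by its averages over the sampling intervals increases neither $\|u\|_2$ nor $\|u\|_\infty$. By (20), it changes $x(2\pi)$ by $\lesssim\tau\omega_r\|u\|_2$.

Third,
$$\|\dot y-f_{x_0}\|_2\lesssim M\|u\|_2.\tag{21}$$
Indeed, the transfer function from $u$ to $\dot y$ is $\frac18\sum_j[(s-\mathrm i\omega_j)^{-1}+(s+\mathrm i\omega_j)^{-1}]$. On $\operatorname{Re}s=1$ its modulus is $\lesssim M$, as one sees by comparing $|\operatorname{Im}s|$ with the nearest $\omega_i$. Plancherel's theorem with the weight $e^{-t}$ then gives (21).

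### B. Comparison of the controller classes

**Theorem 4.** For every structure (19), there is an $H_0$, depending on its frequencies, such that the following hold for all $H\ge H_0$.

1. $\tau T_{\rm lin}\asymp\sqrt n$, and an LTI controller attains this order.
2. $\tau T_{\rm nl}\asymp\Lambda$.
3. The controller (18), with $\kappa_1=1$ and $\theta=1-1/H$, has $\tau T\lesssim M^2\Lambda^2$.
4. Every bimodal or trimodal HIGS with $0<\kappa_h\le1$ and $\omega_h\ge0$ has $\tau T\gtrsim\omega_r/M$.

*Proof.* **Part 1.** Under a linear admissible controller, $x_k=X_kx_0$ and $u_k=\varphi_k^\top x_0$ for some matrices $X_k$ and vectors $\varphi_k$. By (8), $|\varphi_k|\le\sqrt2$. The matrix $A$ is orthogonal and $|B|\le\tau\sqrt{n/8}$. Hence
$$\operatorname{tr}(A^{-k}X_k)=n+\sum_{j<k}\varphi_j^\top A^{-j-1}B\ge n-\tfrac12k\tau\sqrt n.$$
For $k\tau\le\sqrt n$, the trace is at least $n/2$, so $\|X_k\|_F^2\ge n/4$. Averaging over an orthonormal basis of initial states gives
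$$T\ge\frac1n\sum_k\|X_k\|_F^2\ge\frac{\sqrt n}{4\tau}.$$

Conversely, by (20), the input $u=-\frac4\pi f_{x_0}$ gives $x(2\pi)=0$, and $\|u\|_2\lesssim|x_0|$. For large $H$, its averaged version gives $|x_H|\le|x_0|/2$, with all intermediate states $\lesssim|x_0|$. Repeating this construction gives $\sum_{k\ge0}(|x_k|^2+|u_k|^2)\lesssim H|x_0|^2$. Since $\ell_k=0$, (6) shows that (13) holds with $N=H$ and an absolute $c_1$. Lemma 6 gives the upper bound.

**Part 2.** We use the classical duality between bounded inputs and $L^1$ observations. Choose a unit vector $x_0$ that attains $\Lambda$. By (8) and (20), every admissible loop satisfies
$$|x(t)|\ge1-\sqrt2\int_0^t|f_{x_0}|\,d\sigma.$$
The subtracted term grows by $\pi/\Lambda$ per period. By the Cauchy–Schwarz inequality, it is also at most $\sqrt{\pi t/2}$ for $t\le2\pi$. Thus $|x(t)|\ge1/2$ for
$$t\le\max\{1/(2\pi),\ 2\pi\lfloor\Lambda/2\pi\rfloor\},$$
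and $\tau T_{\rm nl}\gtrsim\Lambda$.

Conversely, consider the states reachable from zero in one period with $|u|\le1$. They form a compact convex set with support function $2\pi\|f_z\|_1\ge2|z|/\Lambda$. Hence some $2\pi$-periodic input with $|u|\le|x_0|/8$ adds $-x_0/(4\Lambda)$ to the state in each period. After $\lceil3\Lambda\rceil\le4\Lambda$ periods, $|x|\le|x_0|/4$. Throughout this time, $|x(t)|\le1.3|x_0|$.

For large $H$, the averaged input satisfies these two bounds with $1/2$ and $3/2$ in place of $1/4$ and $1.3$. Its work is $V(x(t))-V(x_0)\le2V(x_0)$. Thus $N_*\le4\Lambda H$. Since $n\le H$, Theorem 1 gives $\tau T_{\rm nl}\lesssim\Lambda$.

**Part 3.** We deduce decay from open-loop observability, following the idea of [17]. Take any sampling instant after the initial one as the time origin, and scale so that $|\xi_0|=1$. Then $|\ddot y|$ is bounded on $[-\tau,\infty)$ by a constant that depends only on the frequencies. Below, $o(1)$ tends to zero as $H\to\infty$, uniformly over trajectories.

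Let $d_k=y_{k+1}-y_k$. Both $|d_k-d_{k-1}|$ and $\int_{k\tau}^{(k+1)\tau}|\dot y|\,dt-|d_k|$ are $O(\tau^2)$. Since $w_{k+1}=v_k-d_k$ and $v_k=-\theta|w_k|\operatorname{sgn}d_{k-1}$,
$$|w_{k+1}|\ge\theta|w_k|+|d_{k-1}|-|d_k-d_{k-1}|.\tag{22}$$
Let $\mu=\max_{0\le k\le H+1}|w_k|$. Summing (22) over $1\le k\le H$ gives
$$\int_0^{2\pi}|\dot y|\,dt\le2\mu+o(1).$$
For $0\le k<H$, it follows that
$$|u_k-u_{-1}|=|y_k-y_0+v_k-w_0|\le4\mu+o(1).$$

The shifted state $x-C^\top u_{-1}$ obeys (19) with input $u-u_{-1}$. Let $\bar x$ be its initial value. By (21) and the last two estimates,
$$\frac{|\bar x|}{\sqrt8\,\Lambda}\le\|f_{\bar x}\|_1\lesssim M\mu+o(1).$$
Also $w_0=\Theta^2u_{-1}-C\bar x$ with $\Theta^2\ge1/2$, so $1=|\xi_0|\lesssim|\bar x|+\mu$. For large $H$, we conclude that $\mu\gtrsim1/(M\Lambda)$.

Now apply (22) from an index at which $|w_k|=\mu$. For $H$ consecutive indices,
$$|w_k|\ge\theta^H\mu-o(1)\ge\mu/8.$$
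Since $1-\theta^2\ge1/H$, (4) gives $|\xi_{3H}|^2\le1-\mu^2/64$. Iterating this contraction and using (6) gives $T\lesssim HM^2\Lambda^2$.

**Part 4.** Start with $\dot q_r(0)=1$ and all other states zero. Then $y_0=u_0=0$ and $f_{x_0}(t)=\frac12\cos\omega_rt$. By (2), for $k\ge1$,
$$\begin{aligned}|\delta_k|&=|u_{k-1}-\kappa_hy_k|-|u_k-\kappa_hy_k|\\&\le|u_{k-1}-\kappa_hy_{k-1}|-|u_k-\kappa_hy_k|+|y_k-y_{k-1}|.\end{aligned}$$
Thus the total variation of $u$ on $[0,t]$ is at most $\int_0^t|\dot y|\,d\sigma$. By (8) and (21), applied on each period, this integral is $\lesssim M(\sqrt t+t)$. Integration by parts in (20), with $z=x_0$, gives
$$1-|x(t)|\lesssim M(\sqrt t+t)/\omega_r.$$
Since $\omega_r/M\ge1$, we have $|x(t)|\ge1/2$ for $t\le c\,\omega_r/M$, where $c>0$ is absolute. This proves Part 4. $\square$

### C. Sharpness of the square-root bound

We now evaluate three spectra. Up to scaling, $\omega_j=2j-1$ describes a taut string and $\omega_j=(2j-1)^2$ describes a simply supported Euler–Bernoulli beam. In both cases the actuator and sensor are at the midpoint, and the first $r$ observable modes are retained. The third spectrum is geometric.

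For the beam, we use a theorem of Demeter [18, Theorem 1.1]; see also [19]. For all $N\ge2$ and all complex coefficients $a_j$,
$$\Big\|\sum_{j=1}^Na_je^{\mathrm ij^2t}\Big\|_4\lesssim(\log N)^{1/4}\Big(\sum_{j=1}^N|a_j|^2\Big)^{1/2}.\tag{23}$$

**Corollary 1.** For the undamped structures (19) with $H\ge H_0$, the damping times $\tau T$ of the controllers in Theorem 4 satisfy the following bounds.

| Spectrum | Bimodal or trimodal HIGS | Best linear | Reflecting (18) | Best nonlinear |
|---|---|---|---|---|
| String, $\omega_j=2j-1$ | $\gtrsim n/\log n$ | $\asymp\sqrt n$ | $\lesssim n\log^2n$ | $\asymp\sqrt n$ |
| Beam, $\omega_j=(2j-1)^2$ | $\gtrsim n^2$ | $\asymp\sqrt n$ | $\lesssim\log n$ | $\lesssim\sqrt{\log n}$ |
| Geometric, $\omega_j=2^{j-1}$ | $\gtrsim2^{n/2}$ | $\asymp\sqrt n$ | $\asymp1$ | $\asymp1$ |

*Proof.* Direct summation gives $M\lesssim\log n$ for the string and $M\lesssim1$ for the other two spectra. By Theorem 4, it remains to estimate $\Lambda$. Hölder's inequality gives
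$$\|f\|_2/\|f\|_1\le(\|f\|_4/\|f\|_2)^2.$$
For the beam, (23) therefore gives $\Lambda\lesssim\sqrt{\log n}$.

For the geometric spectrum, an integer has at most two ordered representations as $\omega_i+\omega_j$. Write $f=\operatorname{Re}\psi$ with $\psi=\sum_ja_je^{\mathrm i\omega_jt}$. Then
$$\|f\|_4^4\le\|\psi^2\|_2^2\le2\|\psi\|_2^4=8\|f\|_2^4,$$
so $\Lambda\le\sqrt8$.

For the string, $\|f\|_\infty\le\sqrt n\|f\|_2$ and $\|f\|_2^2\le\|f\|_1\|f\|_\infty$ give $\Lambda\le\sqrt n$. For the reverse bound, let $s=\lfloor(r-1)/2\rfloor$ and
$$f(t)=\sum_{|l|\le s}\Big(1-\frac{|l|}{s+1}\Big)\cos\big((2s+1+2l)t\big).$$
This function is $\cos((2s+1)t)$ times a Fejér kernel evaluated at $2t$. Hence $\|f\|_1\le1$, while $\|f\|_2^2\gtrsim n$. Thus $\Lambda\asymp\sqrt n$. $\square$

**Corollary 2.** Let $n$ be even. Over all plants of order $n$ that satisfy Assumption 1 with $\gamma=1/2$,
$$\sup\frac{T_{\rm lin}}{T_{\rm nl}}\asymp\sqrt n.$$
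This order is attained by a single-input plant and the two-state controller (18).

*Proof.* Combine Theorem 2 with the last row of Corollary 1. That row does not use (23). $\square$

**Remark 1.** The linear lower bound in Theorem 4 uses only the force bound (8). It therefore also applies to linear state feedback with that peak force, whether or not it is NI. For a fixed linear map with $|u_k|\le\sqrt2|x_0|$, a typical unit initial state produces a force of size $O(n^{-1/2})$. On the geometric spectrum, the reflecting controller instead collects energy from whichever modes are excited into one state, and uses it to oppose the motion.

## VII. CONCLUSION

Under Assumption 1 and a common NI inequality and gain bound, nonlinear control shortens the damping time of an $n$-state plant by a factor of at most $O(\sqrt n)$. A two-state reflecting controller attains this order. For the undamped, rapidly sampled family (19), the available improvement is $\sqrt n/\Lambda$ up to constants. It is bounded for the string and within a factor $O(\sqrt{\log n})$ of maximal for the beam. On both structures, a bimodal or trimodal HIGS connected directly to the plant is slower than the best linear controller when $n$ is large.

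Two questions remain open here. The exact order of $T_{\rm nl}$ for the beam is that of the $\Lambda(2)$ constant of the odd squares, which we bound but do not determine. Also, the performance results concern noise-free transients, and the effect of sensor noise on the switching rule (18) requires a separate analysis.
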